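\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\uv}{\boldsymbol{\chi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
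\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sout}{\sigma_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Locality of Fluctuations in Linearized Networks of Phase Oscillators\\
and the Cycle-Clusters of the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearized network of first-order phase oscillators with independent white
disturbances at the nodes is considered. We ask how much of the fluctuation in
a cycle-cluster, or in any other subnetwork, can be caused by the nodes outside
it. Fluctuation is measured by the variances of the phase differences,
multiplied by the line weights and summed. Two bounds are proven, both for all
positive weights. First, for equal damping, the outside nodes together supply
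at most $k-1+\frac k4\ln\frac Nk$ of the $N-1$ units of fluctuation of a
cycle-cluster with $N$ nodes, $k$ of which touch the rest of the network. This
is optimal to within $k/100$ whenever $k$ divides $N$. Second, in a network of
$n$ equally damped nodes, each node supplies $1-\frac1n$ units, of which at most
$\frac1{r+1}-\frac1n$ reach the lines at distance $r$ or more. Up to closure,
these inequalities describe all possible distributions over distance. Both
bounds are given for unequal damping as well. The second extends, as a time
average, to monotone nonlinear couplings with deterministic time-varying
strengths. Both fail for oscillators with inertia.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of coupled phase oscillators describe power grids, consensus protocols
and many other systems that work only while they are synchronized. Persistent
disturbances make the phase differences in the lines fluctuate, and the
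variances of these differences indicate where synchronization is at risk. A
computation of the variances requires data of the whole network. It is therefore
useful to know to what extent the variances in one part are determined by that
part alone.

Xi, Wang, Cheng, Lin, van Schuppen and Zhang \cite{Xi} answered this for the
linearized model in the case that all nodes have the same ratio of disturbance
intensity to damping. The variance matrix is then expressed by the cycle space of
the graph, and it splits into independent blocks for the single lines and the
\emph{cycle-clusters}, the maximal $2$-connected subgraphs. For unequal ratios
the splitting is lost. The general estimate \cite[Theorem 3.13]{Xi} uses the
smallest and the largest ratio in the network, so one remote and very noisy node
spoils it for every line. On the evidence of a numerical example it is suggested
in \cite[Section 4]{Xi} that a cycle-cluster nevertheless responds mostly to its
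own nodes. In this paper we ask when that is true, and how much can come from
outside.

The spreading of disturbances has been studied from several sides. Global
measures of fluctuation have been expressed in terms of heterogeneous noise
strengths \cite{KatohKori,Hindes}. Spatial patterns have been computed for
regular networks under periodic forcing \cite{Zanette}, and for complete graphs
and stars under white noise \cite{Wu}. For general consensus networks, Gramian
entries and input-output gains do not increase along cutsets that lead away from
the source \cite{RoyXue,SarkerRoy}. These results compare single nodes and state
no rate of decay. The closest quantitative result is due to Gollin et al.\
\cite{Tea}: repeated averaging along the edges of a graph never brings more than
a fraction $1/(r+1)$ of a point mass to a vertex at distance $r$. This bounds the
height of an impulse response at one node and one time. The quantities needed
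here are squared differences of impulse responses, integrated over all times and
summed over arbitrarily many lines and sources.

The contribution of this paper consists of two bounds that do not involve the
line weights. The \emph{boundary law} (Theorem~\ref{thm:boundary}) limits the
joint influence of all nodes outside a subnetwork. For equal damping the bound is
the number of boundary nodes times a logarithmic factor, and the coefficient
$1/4$ of the logarithm is optimal. It confirms the suggestion of \cite{Xi} for
equally damped clusters in which few of the nodes are boundary nodes, and the
extremal examples show that some such condition is needed. The \emph{distance
law} (Theorem~\ref{thm:distance}) limits the influence of one node on all distant
lines together. For equal damping it gives, up to closure, the exact set of
distributions of a disturbance over distance (Theorem~\ref{thm:profile}). A
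time-averaged version holds for monotone nonlinear couplings
(Theorem~\ref{thm:nonlinear}). We are not aware of earlier bounds of either
kind. The boundary law is proven by treating the boundary phases as the input of
an optimal control problem. The distance law is proven by applying a variant of
the invariant of \cite{Tea} to the square of an adjoint state.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the
problem and the results, and Section~\ref{sec:case} treats examples. The proofs
are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The all-one vector is $\mb1$, the $i$th unit vector is $\uv_i$, and the identity
matrix is $\mb I$. For symmetric matrices, $\mb M\preceq\mb M'$ means that
$\mb M'-\mb M$ is positive semi-definite. The Moore--Penrose inverse is
$\mb M^\dag$ and the Frobenius norm is $\|\mb M\|$. The submatrix with rows in
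$\cA$ and columns in $\cA'$ is $\mb M_{\cA\cA'}$.

\subsection{Graphs, Boundaries and Cycle-Clusters}
Let $\cG=(\cV,\cE)$ be a connected undirected graph with $n\ge2$ nodes and a
weight $w_e>0$ on each line $e$. After an arbitrary orientation, the line
$e=(i,j)$ has the vector $\mb c_e=\uv_i-\uv_j$. These vectors are the columns of
the incidence matrix $\mb C$. For $\cF\subseteq\cE$ put
\[
 \mb L_\cF=\sum_{e\in\cF}w_e\mb c_e\mb c_e^\top,\qquad \mb L=\mb L_\cE .
\]
Each node has a damping coefficient $d_i>0$. We write $\mb D=\diag(d_i)$ and
$d(\cA)=\sum_{i\in\cA}d_i$.

\begin{definition}\label{def:graph}
Let $\cF$ be a nonempty set of lines and let $\cU$ be the set of their end nodes.
\begin{itemize}
\item[(i)] The \emph{boundary} $\cS\subseteq\cU$ consists of the nodes of $\cU$
that are also an end of a line in $\cE\setminus\cF$. The nodes in
$\cV\setminus\cU$ are called \emph{outside} nodes.
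\item[(ii)] $\rho_i(\cU)$ is the smallest total damping of the nodes on a path
from $i$ to $\cU$, both ends included. Thus $\rho_i(\cU)=d_i$ for $i\in\cU$. If
all $d_j=1$, then $\rho_i(\cU)=1+\operatorname{dist}(i,\cU)$.
\item[(iii)] $\cF$ is a \emph{cycle-cluster} \cite{Xi} if it is the line set of a
maximal $2$-connected subgraph with at least three nodes.
\end{itemize}
\end{definition}

If $\cF\ne\cE$, then $\cS$ is nonempty because $\cG$ is connected.

\subsection{The Asymptotic Variance}
Let $\mb v$ be a standard Brownian motion in $\mathbb R^n$ and let
$\mb B=\diag(b_i)$ with $b_i\ge0$. Consider the system
\begin{equation}\label{eq:linear}
 \mb D\,\dd\bdelta=-\mb L\bdelta\,\dd t+\mb B\,\dd\mb v,\qquad
 \bdelta(0)=\mb0,\qquad \mb y=\mb C^\top\bdelta .
\end{equation}
With $\hL=\mb D^{-1/2}\mb L\mb D^{-1/2}$, the response to an impulse at node $i$ is
\begin{equation}\label{eq:impulse}
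 \mb u^i(t)=e^{-t\mb D^{-1}\mb L}\mb D^{-1}\uv_i
 =d_i^{-1/2}\,\mb D^{-1/2}e^{-t\hL}\uv_i .
\end{equation}
It converges exponentially to $\mb1/d(\cV)$. By the It\^o isometry, the variance
matrix of $\mb y(t)$ converges to
\begin{equation}\label{eq:Q}
 \mb Q=\sum_{i\in\cV}b_i^2\int_0^\infty\mb C^\top\mb u^i(t)\,\mb u^i(t)^\top\mb C\,\dd t .
\end{equation}
This matrix depends continuously on the positive weights. Put
$\beta_i=b_i^2/d_i$ and $\hQ=\mb C^\top\mb L^\dag\mb C$. The cycle-space formula
\cite[Theorem 3.9]{Xi} is equivalent to $\mb Q=\frac\beta2\hQ$ when all
$\beta_i=\beta$. The estimate \cite[Theorem 3.13]{Xi} reads
\begin{equation}\label{eq:old}
 \tfrac12\big(\min_i\beta_i\big)\,\hQ\preceq\mb Q\preceq\tfrac12\big(\max_i\beta_i\big)\,\hQ .
\end{equation}

\section{Problem Formulation and the Main Results}\label{sec:main}

The oscillator network of \cite{Xi} is
\begin{equation}\label{eq:kuramoto}
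 d_i\dot\delta_i=\omega_i+\sum_{j}K_{ij}\sin(\delta_j-\delta_i),\qquad i\in\cV,
\end{equation}
where $K_{ij}=K_{ji}$ is positive on the lines of $\cG$ and zero elsewhere.

\begin{assumption}\label{ass}
System \eqref{eq:kuramoto} has a phase-locked solution whose phase difference
$\theta_e$ in each line satisfies $|\theta_e|<\pi/2$.
\end{assumption}

Linearizing at this solution and adding independent disturbances gives
\eqref{eq:linear} with $w_e=K_e\cos\theta_e>0$. Every choice of positive weights
occurs, for instance with all $\omega_i=0$. The results up to
Theorem~\ref{thm:profile} concern system \eqref{eq:linear}.

\begin{definition}\label{def:share}
For a matrix $\mb M\succeq0$ with $\mb M\mb1=\mb0$ let
\[
 \sigma_i(\mb M)=2d_i\int_0^\infty\mb u^i(t)^\top\mb M\,\mb u^i(t)\,\dd t .
\]
The \emph{share} of node $i$ in a line set $\cF$ is
$\sigma_i(\cF)=\sigma_i(\mb L_\cF)$. The \emph{outside share} of $\cF$ is
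$\sout(\cF)=\sum_{i\notin\cU}\sigma_i(\cF)$.
\end{definition}

The shares are nonnegative, additive in $\cF$, and independent of the $b_i$. By
\eqref{eq:Q},
\begin{equation}\label{eq:decomp}
 \sum_{e\in\cF}w_eQ_{ee}=\frac12\sum_{i\in\cV}\beta_i\,\sigma_i(\cF).
\end{equation}
The following lemma gives the totals with which the shares should be compared.
These are the units of fluctuation referred to in the abstract.

\begin{lemma}\label{lem:sums}
The shares have the following properties.
\begin{itemize}
\item[(i)] $\sigma_i(\cE)=1-d_i/d(\cV)$ for every node $i$.
\item[(ii)] $\sum_i\sigma_i(\mb M)=\tr(\mb M\mb L^\dag)$. If
$0\preceq\mb M\preceq\mb L$, this number is at most $\rank\mb M$.
\item[(iii)] If $\cF$ is a cycle-cluster with $N$ nodes, then
$\sum_i\sigma_i(\cF)=N-1$.
\end{itemize}
\end{lemma}

\begin{problem}\label{problem}
Let the weights be arbitrary. How large can the outside share of a cycle-cluster
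be? How large can the share of one node in the lines far away from it be?
\end{problem}

The first question is answered by the next theorem, which applies to every
subnetwork. Put
\[
 \Gamma(N,k)=k-1+\frac k4\ln\frac Nk .
\]

\begin{theorem}[Boundary law]\label{thm:boundary}
Let $\emptyset\ne\cF\subsetneq\cE$ have node set $\cU$ and boundary $\cS$, with
$N=|\cU|$ and $k=|\cS|$.
\begin{itemize}
\item[(i)] For all positive weights and damping coefficients,
\begin{equation}\label{eq:boundary}
 \sout(\cF)\le k-1+\frac14\sum_{s\in\cS}\ln\frac{d(\cU)}{k\,d_s}.
\end{equation}
In particular, $\sout(\cF)\le\Gamma(N,k)$ if the nodes of $\cU$ have equal damping.
\item[(ii)] Let $(\cU,\cF)$ be a connected graph whose nodes can be partitioned
into $k$ connected sets of equal size $q=N/k$. Form $\cG$ by attaching a path of
$\ell\ge q$ new nodes to one node of each set, and let all $d_i=1$. Then the
supremum of $\sout(\cF)$ over the weights is at least
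\begin{equation}\label{eq:lower}
 (k-1)\frac{\ell}{\ell+q}+k\sum_{j=1}^{q-1}\frac1{4j+2},
\end{equation}
which exceeds $\Gamma(N,k)-k/100$ for large $\ell$.
\end{itemize}
\end{theorem}

The right side of \eqref{eq:boundary} does not depend on the size, the topology or
the damping of the outside network. Part (ii) applies to a cycle of length $N$ for
every divisor $k$ of $N$. With $k=1$ it applies to every cycle-cluster. Hence the
coefficient $1/4$ cannot be lowered.

As a consequence, the cycle-space formula remains accurate in a cluster when the
ratios are uniform only inside that cluster.

\begin{corollary}\label{cor:cluster}
Let $\cF\neq\cE$ be a cycle-cluster with $N$ equally damped nodes and $k$ boundary
nodes. Suppose that $\beta_i=\beta>0$ in the cluster and that
$|\beta_i-\beta|\le\Delta$ outside. Then
\begin{equation}\label{eq:cluster}
 \frac{\sum_{e\in\cF}w_e\big|Q_{ee}-\frac\beta2\widehat Q_{ee}\big|}
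      {\sum_{e\in\cF}w_e\frac\beta2\widehat Q_{ee}}
 \le\frac\Delta\beta\cdot\frac{\Gamma(N,k)}{N-1}.
\end{equation}
\end{corollary}

Estimate \eqref{eq:old} gives only $\Delta/\beta$ for this relative error. The new
factor $\Gamma(N,k)/(N-1)$ tends to zero as $k/N\to0$. For $k=N$ it equals one, and
then \eqref{eq:lower} shows that the outside nodes can supply almost the whole
fluctuation of the cluster.

We turn to the second question of Problem~\ref{problem}.

\begin{theorem}[Distance law]\label{thm:distance}
Let $\cF$ be a nonempty line set with node set $\cU$.
\begin{itemize}
\item[(i)] For all positive weights and damping coefficients and every node $i$,
\begin{equation}\label{eq:distance}
 \sigma_i(\cF)\le\frac{d_i}{\rho_i(\cU)}-\frac{d_i}{d(\cV)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:matrix}
 \mb Q_{\cF\cF}\preceq\frac12\sum_{i\in\cV}b_i^2
 \Big(\frac1{\rho_i(\cU)}-\frac1{d(\cV)}\Big)\,\hQ_{\cF\cF}.
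\end{equation}
\item[(ii)] Suppose that a path $\cP$ from $i$ to $\cU$ attains $\rho_i(\cU)$, and
that every component left after deleting the nodes of $\cP$ is joined to $\cP$ by a
line of $\cF$. Then the right side of \eqref{eq:distance} is the supremum of
$\sigma_i(\cF)$ over the weights.
\end{itemize}
\end{theorem}

The number of lines in $\cF$ does not enter \eqref{eq:distance}. If the damping is
equal and only one node is disturbed, at distance $r$ from $\cU$, then
\eqref{eq:matrix} improves the upper bound in \eqref{eq:old} by a factor of more
than $r+1$.

For equal damping the distance law is the only restriction on how a disturbance is
distributed over distance. Fix a node $i$. For $r=0,\dots,n-2$ let $p_r$ be its
share in the lines whose nearer end has distance $r$ from $i$. We call
$(p_0,\dots,p_{n-2})$ the \emph{profile} of $i$.

\begin{theorem}\label{thm:profile}
Let $n\ge3$, and let $\Pi_n$ be the set of nonnegative vectors
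$(p_0,\dots,p_{n-2})$ with
\begin{equation}\label{eq:polytope}
 \sum_{j\ge0}p_j=1-\frac1n,\qquad
 \sum_{j\ge r}p_j\le\frac1{r+1}-\frac1n\quad(r=1,\dots,n-2).
\end{equation}
In a network of $n$ equally damped nodes every profile lies in $\Pi_n$. Conversely,
every point of the relative interior of $\Pi_n$ is the profile of an end node of a
path with $n$ equally damped nodes and suitable weights.
\end{theorem}

In particular $p_0\ge1/2$, so more than half of what a node supplies stays in its
own lines. In the coordinates $(p_{n-2},\dots,p_1)$ the set $\Pi_n$ is a
Pitman--Stanley polytope \cite{PS}.

The proof of the distance law allows the weights to depend on time. This yields a
bound that needs neither linearization nor small noise.

\begin{theorem}\label{thm:nonlinear}
Let $f\in C^1(\mathbb R)$ be nondecreasing with bounded derivative, and let
$\psi\in C^1(\mathbb R)$ satisfy $(\psi')^2\le f'$. Let $K_e(t)\ge0$ be
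deterministic, bounded and measurable. Let $\bdelta$ solve
\begin{equation}\label{eq:nonlinear}
 \mb D\,\dd\bdelta=\Big(\boldsymbol\omega-\sum_{e\in\cE}K_e(t)f(y_e)\,\mb c_e\Big)\dd t
 +\mb B\,\dd\mb v,\qquad y_e=\mb c_e^\top\bdelta,
\end{equation}
with a deterministic initial state. Then for every $T>0$ and every nonempty line
set $\cF$ with node set $\cU$,
\[
 \frac1T\int_0^T\sum_{e\in\cF}K_e(t)\Var\psi(y_e(t))\,\dd t
 \le\frac12\sum_{i\in\cV}b_i^2\Big(\frac1{\rho_i(\cU)}-\frac1{d(\cV)}\Big).
\]
\end{theorem}

\begin{remark}
The sine is not monotone, so the theorem does not cover the periodic model itself.
It covers $f(y)=\sin y$ on $[-\pi/2,\pi/2]$, continued by the constants $\pm1$. That
model agrees with the noisy version of \eqref{eq:kuramoto} until a phase difference
first leaves this interval. One may then take $\psi=f$, which bounds the variances
of the line flows.
\end{remark}

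\section{Case study}\label{sec:case}

\begin{example}[Cycle-clusters]
Network (c) of \cite{Xi} has two cycle-clusters, with five and with three nodes,
joined by a single line. Each has $k=1$. Let all nodes be identical. By
\eqref{eq:decomp} and Theorem~\ref{thm:boundary}, the outside nodes cause less than
$10.1\%$ of the weighted variance of the first cluster and less than $13.8\%$ of that
of the second, whatever the ten weights are. Table~\ref{tab} compares the two parts
of the theorem for cycles of several sizes.
\end{example}

\begin{table}[ht]
\centering
\caption{The largest outside share of a cycle with $N$ nodes and $k$ equally spaced
boundary nodes, for equal damping. The lower bound is the limit of
\eqref{eq:lower} as $\ell\to\infty$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$(N,k)$ & $(3,1)$ & $(5,1)$ & $(100,1)$ & $(100,10)$ & $(100,50)$ & $(100,100)$\\\hline
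lower bound & 0.267 & 0.394 & 1.142 & 14.666 & 57.333 & 99\\
upper bound $\Gamma(N,k)$ & 0.275 & 0.402 & 1.151 & 14.756 & 57.664 & 99\\
$\Gamma(N,k)/(N-1)$ & 0.137 & 0.101 & 0.012 & 0.149 & 0.582 & 1\\\hline
\end{tabular}
\end{table}

\begin{example}[Three nodes]
Take a path with nodes $0,1,2$, unit damping, and weights $w_0,w_1$. Solving the
Lyapunov equation gives the profile of node $0$,
\[
 p_0=\frac12+\frac{w_1}{6(w_0+w_1)},\qquad p_1=\frac{w_0}{6(w_0+w_1)} .
\]
So $p_1$ takes every value strictly between $0$ and $\frac12-\frac13$, as
Theorem~\ref{thm:profile} asserts. The boundary law, applied to the second line,
gives $p_1\le\frac14\ln2\approx0.173$.
\end{example}

\begin{example}[Inertia]\label{ex:inertia}
Both laws fail for second-order oscillators. Take a path with an odd number $n\ge3$
of nodes, unit inertia, unit damping and a common weight $w$, and define the shares
by \eqref{eq:decomp}. Let $\boldsymbol\phi_a$, $a=2,\dots,n$, be orthonormal
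eigenvectors for the nonzero eigenvalues $\mu_a$ of the unweighted Laplacian. These
eigenvalues are distinct. By \cite[Theorem 4.2]{Wu}, a unit disturbance at node $i$
gives the modes $a$ and $b$ the covariance
\[
 \frac{2\phi_a(i)\phi_b(i)}{w^2(\mu_a-\mu_b)^2+2w(\mu_a+\mu_b)} .
\]
Hence $\sigma_i(\{e\})\to\sum_a\phi_a(i)^2(\mb c_e^\top\boldsymbol\phi_a)^2/\mu_a$ as
$w\to\infty$. Each eigenvector is even or odd under the reflection of the path. So
if $\cF$ is one half of the lines, then $\sigma_i(\cF)\to\frac12(1-\frac1n)$ for
every node $i$, at any distance. Also $\sout(\cF)\to(n-1)^2/(4n)$, although $k=1$.
\end{example}

\section{The Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
(i) For $\mb u=\mb u^i$ we have
$\frac{\dd}{\dd t}\mb u^\top\mb D\mb u=-2\mb u^\top\mb L\mb u$, and
$\mb u^\top\mb D\mb u$ goes from $1/d_i$ to $1/d(\cV)$.

(ii) By \eqref{eq:impulse},
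$\sum_id_i\mb u^i(\mb u^i)^\top=\mb D^{-1/2}e^{-2t\hL}\mb D^{-1/2}$. Since
$\mb M\mb1=\mb0$, integration gives
$\sum_i\sigma_i(\mb M)=\tr(\mb M\mb D^{-1/2}\hL^\dag\mb D^{-1/2})$. The matrix
$\mb D^{-1/2}\hL^\dag\mb D^{-1/2}$ is a generalized inverse of $\mb L$, so it defines
the same bilinear form on $\mb1^\perp$ as $\mb L^\dag$. If $\mb M\preceq\mb L$, then
$(\mb L^\dag)^{1/2}\mb M(\mb L^\dag)^{1/2}$ has its eigenvalues in $[0,1]$, and its
trace is at most $\rank\mb M$.

(iii) By Kirchhoff's formula \cite[Chapter 4]{LP}, $w_e\mb c_e^\top\mb L^\dag\mb c_e$
is the probability that $e$ lies in a spanning tree drawn with probability
proportional to the product of its weights. Every spanning tree has exactly $N-1$
lines in the cycle-cluster.
\end{proof}

All lower bounds rest on the next lemma. It says that strongly coupled nodes act as
a single node.

\begin{lemma}\label{lem:scales}
\begin{itemize}
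\item[(i)] Let $\cF\subseteq\cE$ and let $\cK(i)$ be the component of $i$ in
$(\cV,\cE\setminus\cF)$. Suppose that
$\mb z^\top\mb L_\cF\mb z\le\tau\,\mb z^\top\mb L_{\cE\setminus\cF}\mb z$ for all
$\mb z$ with $\sum_{j\in\cK}d_jz_j=0$ on every component $\cK$. Then
\[
 \Big|\sigma_i(\cF)-\frac{d_i}{d(\cK(i))}+\frac{d_i}{d(\cV)}\Big|\le\sqrt\tau .
\]
\item[(ii)] List the lines as $e_1,e_2,\dots$ and let $w_{e_l}=\varepsilon^l$. Let
$\cK_l(i)$ be the component of $i$ in $(\cV,\{e_1,\dots,e_l\})$. Then
\[
 \lim_{\varepsilon\to0}\sigma_i(\{e_l\})=\frac{d_i}{d(\cK_{l-1}(i))}-\frac{d_i}{d(\cK_l(i))} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mb u=\mb u^i$, and obtain $\mb z(t)$ from $\mb u(t)$ by subtracting the
$d$-weighted mean on each component. This is a $\mb D$-orthogonal projection, and
$\mb L_{\cE\setminus\cF}\mb z=\mb L_{\cE\setminus\cF}\mb u$. Therefore
\[
 \frac{\dd}{\dd t}\mb z^\top\mb D\mb z=2\mb z^\top\mb D\dot{\mb u}
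 =-2\mb u^\top\mb L_{\cE\setminus\cF}\mb u-2\mb z^\top\mb L_\cF\mb u .
\]
The quantity $\mb z^\top\mb D\mb z$ goes from $1/d_i-1/d(\cK(i))$ to $0$. Hence
\[
 1-\frac{d_i}{d(\cK(i))}=\sigma_i(\cE\setminus\cF)
 +2d_i\int_0^\infty\mb z^\top\mb L_\cF\mb u\,\dd t .
\]
By the Cauchy--Schwarz inequality the last term has modulus at most
$(\tau\sigma_i(\cE\setminus\cF)\sigma_i(\cF))^{1/2}\le\sqrt\tau$. Now use
Lemma~\ref{lem:sums}(i).

(ii) Apply (i) to $\cF=\{e_{l+1},e_{l+2},\dots\}$. The unweighted Laplacian of
$\{e_1,\dots,e_l\}$ is positive definite on the vectors with mean zero on every
component, so one can take $\tau=O(\varepsilon)$. Subtract the limits for $l-1$ and
$l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
(i) Let $\cI=\cU\setminus\cS$. If $\cI$ is empty, then $\rank\mb L_\cF\le k-1$ and
Lemma~\ref{lem:sums}(ii) gives $\sout(\cF)\le k-1$. This suffices, because the sum in
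\eqref{eq:boundary} is nonnegative by the inequality of arithmetic and geometric
means. So assume $\cI\ne\emptyset$. Since $\cG$ is connected and $\cI\ne\cV$, the
matrix $\mb L_{\cI\cI}$ is positive definite.

\emph{Step 1: splitting off the boundary.} Every line at a node of $\cI$ belongs to
$\cF$. Hence $\mb L$ and $\mb L_\cF$ have the same columns indexed by $\cI$, and these
columns vanish outside $\cU$. Write
\[
 \mb L_\cF=\mb M_0+\mb M_1,\qquad
 \mb M_1=\mb L_{\cV\cI}\mb L_{\cI\cI}^{-1}\mb L_{\cI\cV}.
\]
Then $\mb M_0$ is the Schur complement of $\mb L_{\cI\cI}$ in $\mb L_\cF$ (the Kron
reduction \cite{Kron}), padded with zeros. It satisfies
$0\preceq\mb M_0\preceq\mb L$, it vanishes outside $\cS\times\cS$, and
$\mb M_0\mb1=\mb0$. So its rank is at most $k-1$. Lemma~\ref{lem:sums}(ii) and
$\mb L\mb L^\dag\mb L=\mb L$ give
\begin{equation}\label{eq:split}
 \sum_{i\notin\cU}\sigma_i(\mb M_0)\le k-1,\qquad
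 \sum_{i\in\cV}\sigma_i(\mb M_1)=|\cI| .
\end{equation}
We show that the nodes of $\cU$ supply most of the second sum.

\emph{Step 2: a control problem.} Put $\mb A=\hL_{\cI\cI}$, $\mb G=\hL_{\cI\cS}$ and
$\mb X(t)=e^{-t\hL}\hL_{\cV\cI}\mb A^{-1/2}$. The columns of $\mb X(0)$ lie in the range
of $\hL$, so $\mb X(t)\to0$ exponentially. Since
$\mb D^{-1/2}\mb M_1\mb D^{-1/2}=\mb X(0)\mb X(0)^\top$, formula \eqref{eq:impulse}
shows that $\sigma_i(\mb M_1)=2\int_0^\infty\|\uv_i^\top\mb X\|^2\dd t$. The row blocks
$\mb X_\cI$ and $\mb X_\cS$ satisfy
\[
 \dot{\mb X}_\cI=-\mb A\mb X_\cI-\mb G\mb X_\cS,\qquad\mb X_\cI(0)=\mb A^{1/2}.
\]
The outside network acts on this equation only through $\mb X_\cS$. We regard
$\mb X_\cS$ as an arbitrary input and complete the square, as for the
linear-quadratic regulator \cite[Chapter 3]{KS}. Let
\[
 \mb Y=(\mb A^2+\mb G\mb G^\top)^{1/2},\qquad\mb P=(\mb A+\mb Y)^{-1}.
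\]
Then $\mb P$ solves the Riccati equation, because
\[
 \mb A\mb P+\mb P\mb A+\mb P\mb G\mb G^\top\mb P
 =\mb P\big[(\mb A+\mb Y)\mb A+\mb A(\mb A+\mb Y)+\mb Y^2-\mb A^2\big]\mb P
 =\mb P(\mb A+\mb Y)^2\mb P=\mb I .
\]
It follows that
\[
 \frac{\dd}{\dd t}\tr(\mb X_\cI^\top\mb P\mb X_\cI)
 =-\|\mb X_\cI\|^2-\|\mb X_\cS\|^2+\|\mb X_\cS-\mb G^\top\mb P\mb X_\cI\|^2 .
\]
Integrate over $[0,\infty)$ and drop the last term. With
$\mb W=\mb A^{-1/2}\mb Y\mb A^{-1/2}$ this gives
\begin{equation}\label{eq:lqr}
 \sum_{i\in\cU}\sigma_i(\mb M_1)\ge2\tr(\mb A^{1/2}\mb P\mb A^{1/2})
 =2\tr\big((\mb I+\mb W)^{-1}\big).
\end{equation}

\emph{Step 3: a determinant.} The square root is operator monotone
\cite[Chapter V]{Bhatia}, so $\mb Y\succeq\mb A$. Hence the eigenvalues $\nu_j$ of
$\mb W$ are at least one. By \eqref{eq:split} and \eqref{eq:lqr},
\[
 \sum_{i\notin\cU}\sigma_i(\mb M_1)\le\sum_j\frac{\nu_j-1}{\nu_j+1}
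 =\sum_j\tanh\Big(\frac{\ln\nu_j}2\Big)\le\frac12\ln\det\mb W .
\]
Furthermore
$(\det\mb W)^2=\det(\mb A^2+\mb G\mb G^\top)/\det\mb A^2
=\det(\mb I+\mb G^\top\mb A^{-2}\mb G)$. Thus
\begin{equation}\label{eq:det}
 \sum_{i\notin\cU}\sigma_i(\mb M_1)\le\frac14\ln\det(\mb I+\mb G^\top\mb A^{-2}\mb G),
\end{equation}
where the determinant has size $k\times k$.

\emph{Step 4: elimination of the weights.} We have
$\mb A^{-1}\mb G=-\mb D_{\cI\cI}^{1/2}\mb H\mb D_{\cS\cS}^{-1/2}$ with
$\mb H=-\mb L_{\cI\cI}^{-1}\mb L_{\cI\cS}$. The matrix $\mb H$ maps values on $\cS$ to
their harmonic extension to $\cI$. By the maximum principle its entries are
nonnegative and its rows sum to one. Put $m_s=d_s+\sum_{i\in\cI}d_iH_{is}$, so that
$\sum_{s\in\cS}m_s=d(\cU)$. The $s$th diagonal entry of the matrix in \eqref{eq:det} is
\[
 1+\frac1{d_s}\sum_{i\in\cI}d_iH_{is}^2\le\frac{m_s}{d_s}.
\]
By Hadamard's inequality and the inequality of arithmetic and geometric means, the
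determinant is at most $\prod_s(m_s/d_s)\le\prod_s\big(d(\cU)/(kd_s)\big)$. Together
with \eqref{eq:split} and \eqref{eq:det} this proves \eqref{eq:boundary}.

(ii) Number the nodes of one of the $k$ sets as $x_1,\dots,x_q$, so that the path is
attached at $x_1$ and each $x_{j+1}$ is joined to an earlier node by a line
$a_j\in\cF$. Let $o_1,\dots,o_\ell$ be the lines of the attached path, starting at
$x_1$. List these lines in the order
\[
 o_1,\ a_1,\ o_2,\ a_2,\ \dots,\ o_{q-1},\ a_{q-1},\ o_q,\ o_{q+1},\ \dots,\ o_\ell .
\]
Concatenate the $k$ lists, append the remaining lines of $\cF$, and apply
Lemma~\ref{lem:scales}(ii).

The line $a_j$ adds one node of $\cU$ to a component with $2j$ nodes, of which $j$
are outside nodes. The shares of the outside nodes in $a_j$ therefore have the
limiting sum $j\big(\frac1{2j}-\frac1{2j+1}\big)=\frac1{4j+2}$. The appended lines
enlarge the component of each of the $k\ell$ outside nodes from $q+\ell$ to
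$k(q+\ell)$ nodes. They contribute $(k-1)\ell/(q+\ell)$. This gives \eqref{eq:lower}.
Finally,
\[
 \frac14\ln q-\sum_{j=1}^{q-1}\frac1{4j+2}
 =\frac14\sum_{j=1}^{q-1}\Big(\ln\frac{j+1}j-\frac1{j+1/2}\Big).
\]
The terms in parentheses are positive. Their sum over all $j\ge1$ is
$2-\gamma-2\ln2=0.0364\ldots$, where $\gamma$ is Euler's constant. So the right side
is less than $1/100$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
By \eqref{eq:decomp} and Lemma~\ref{lem:sums}(ii),
\[
 w_e\big(Q_{ee}-\tfrac\beta2\widehat Q_{ee}\big)
 =\frac12\sum_{i\notin\cU}(\beta_i-\beta)\,\sigma_i(\{e\}).
\]
Hence the numerator in \eqref{eq:cluster} is at most
$\frac\Delta2\sout(\cF)\le\frac\Delta2\Gamma(N,k)$. The denominator is
$\frac\beta2(N-1)$ by Lemma~\ref{lem:sums}(ii) and (iii).
\end{proof}

Two lemmas prepare the proof of the distance law. In both, the weights
$w_e(t)\ge0$ are bounded measurable functions on $[0,T]$ with Laplacian $\mb L(t)$.
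A nonempty node set $\cU$ is fixed, and $\rho_j=\rho_j(\cU)$. The product used in
the first lemma is taken from Gollin et al.\ \cite[Proposition 2.1]{Tea}. We adapt
their argument to unequal damping, to subsolutions in continuous time, and to
arbitrary behavior on $\cU$.

\begin{lemma}\label{lem:tea}
Let $\mb h:[0,T]\to[0,\infty)^n$ be Lipschitz, with $\mb h(0)$ a multiple of $\mb1$.
Suppose that $\sum_jd_jh_j(t)\le\alpha$ for all $t$, and that
$d_j\dot h_j\le-(\mb L(t)\mb h)_j$ almost everywhere for each $j\notin\cU$. Then
$h_i(t)\le\alpha/\rho_i$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
For $\cA\subseteq\cV$ put
\[
 \pi(\cA)=\prod_{j\in\cA}\Big(1-\frac{d_j}{\rho_j}\Big),\qquad
 \varphi_\cA(t)=\sum_{j\in\cA}d_jh_j(t)-\alpha\big(1-\pi(\cA)\big).
\]
We prove that $\varphi_\cA(t)\le0$ for all $\cA$ and $t$. The case $\cA=\{i\}$ is the
assertion.

First let $t=0$. List $\cA$ as $j_1,j_2,\dots$ with nonincreasing values of $\rho$.
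All other nodes on an optimal path from $j_r$ have strictly smaller $\rho$, so this
path avoids $j_1,\dots,j_{r-1}$. Hence
$\rho_{j_r}\le d(\cV)-d_{j_1}-\dots-d_{j_{r-1}}$, and a telescoping product gives
$\pi(\cA)\le1-d(\cA)/d(\cV)$. The common value of the $h_j(0)$ is at most
$\alpha/d(\cV)$. Thus $\varphi_\cA(0)\le0$.

The function $\varphi=\max_\cA\varphi_\cA$ is Lipschitz. At almost every $t$ its
derivative equals that of every maximizing $\varphi_\cA$. Consider such a time with
$\varphi(t)>0$, and a maximizer $\cA$. Then $\cA$ does not meet $\cU$, since otherwise
$\pi(\cA)=0$ and $\varphi_\cA\le0$. Let $j\in\cA$ and $l\notin\cA$ be adjacent, so that
$0<\rho_j-d_j\le\rho_l$. The inequalities $\varphi_{\cA\cup\{l\}}\le\varphi_\cA$ and
$\varphi_{\cA\setminus\{j\}}\le\varphi_\cA$ are the first and the last step in
\[
 h_l\le\frac{\alpha\,\pi(\cA)}{\rho_l}\le\frac{\alpha\,\pi(\cA)}{\rho_j-d_j}\le h_j .
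\]
Summing the differential inequality over $\cA$ now gives
$\dot\varphi_\cA\le\sum_{j\in\cA,\,l\notin\cA}w_{jl}(h_l-h_j)\le0$. So
$\dot\varphi\le0$ almost everywhere on $\{\varphi>0\}$. Since $\varphi(0)\le0$, this
set is empty.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\mb M(t)$ be measurable with $0\preceq\mb M(t)\preceq\mb L(t)$, and suppose that
its rows outside $\cU$ vanish. Let $\mb D\dot{\mb u}=-\mb L(t)\mb u$ and
$\mb u(0)=\mb D^{-1}\uv_i$. Then
\[
 2\int_0^T\mb u^\top\mb M\mb u\,\dd t\le\frac1{\rho_i}-\frac1{d(\cV)} .
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/d(\cV)+2\int_0^T\mb u^\top\mb M\mb u\,\dd t$. We must show that
$\alpha\le1/\rho_i$. Let $\Phi(t,s)$ be the transition matrix of the equation for
$\mb u$, and define
\[
 \mb Z(s)=\frac{\mb D\mb1\mb1^\top\mb D}{d(\cV)}
 +2\int_s^T\Phi(t,s)^\top\mb M(t)\Phi(t,s)\,\dd t,\qquad
 \mb g(s)=\mb D^{-1}\mb Z(s)\mb u(s).
\]

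We first claim that $0\preceq\mb Z(s)\preceq\mb D$. Let $\mb x(t)=\Phi(t,s)\mb x$. The
number $\mb1^\top\mb D\mb x(t)$ is constant, so the Cauchy--Schwarz inequality gives
$(\mb1^\top\mb D\mb x)^2/d(\cV)\le\mb x(T)^\top\mb D\mb x(T)$. Therefore
\[
 \mb x^\top\mb Z(s)\mb x\le\mb x(T)^\top\mb D\mb x(T)
 +2\int_s^T\mb x(t)^\top\mb L(t)\mb x(t)\,\dd t=\mb x^\top\mb D\mb x .
\]
The claim implies $\mb Z\mb D^{-1}\mb Z\preceq\mb Z$. Since $\mb1^\top\mb D\mb u=1$, we
obtain
\begin{equation}\label{eq:gnorm}
 \sum_jd_jg_j(s)^2\le\mb u(s)^\top\mb Z(s)\mb u(s)
 =\frac1{d(\cV)}+2\int_s^T\mb u^\top\mb M\mb u\,\dd t\le\alpha .
\end{equation}
On the other hand,
\begin{equation}\label{eq:gvalue}
 g_i(0)=\mb u(0)^\top\mb Z(0)\mb u(0)=\alpha .
\end{equation}

Next,
$\mb D\mb g(s)=\mb D\mb1/d(\cV)+2\int_s^T\Phi(t,s)^\top\mb M(t)\mb u(t)\,\dd t$. Using
$\partial_s\Phi(t,s)^\top=\mb L(s)\mb D^{-1}\Phi(t,s)^\top$ and $\mb L(s)\mb1=\mb0$, we
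find
\[
 \mb D\dot{\mb g}=\mb L\mb g-2\mb M\mb u,\qquad\mb g(T)=\mb1/d(\cV).
\]
The forcing term vanishes outside $\cU$. Put $h_j(t)=g_j(T-t)^2$. For $j\notin\cU$,
with $\mb g$ and the weights evaluated at $T-t$,
\[
 d_j\dot h_j=2g_j\sum_lw_{jl}(g_l-g_j)\le\sum_lw_{jl}(g_l^2-g_j^2).
\]
By \eqref{eq:gnorm}, Lemma~\ref{lem:tea} applies to $\mb h$ with the time-reversed
weights. With \eqref{eq:gvalue} it gives $\alpha^2=h_i(T)\le\alpha/\rho_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
(i) Lemma~\ref{lem:energy} with constant weights and $T\to\infty$ shows that
$\sigma_i(\mb M)\le d_i/\rho_i-d_i/d(\cV)$ whenever $0\preceq\mb M\preceq\mb L$ and the
rows of $\mb M$ outside $\cU$ vanish. The choice $\mb M=\mb L_\cF$ gives
\eqref{eq:distance}.

For \eqref{eq:matrix}, let $\mb a\in\mathbb R^\cE$ be supported on $\cF$ and put
$\mb c=\mb C\mb a$. If $\mb c=\mb0$, both quadratic forms vanish at $\mb a$. Otherwise
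let $\mb M=\mb c\mb c^\top/(\mb c^\top\mb L^\dag\mb c)$. Its rows outside $\cU$ vanish,
and $\mb M\preceq\mb L$ by the Cauchy--Schwarz inequality, since $\mb c\perp\mb1$. By
\eqref{eq:Q},
$\mb a^\top\mb Q\mb a=\frac12\sum_i\beta_i\sigma_i(\mb M)\,\mb a^\top\hQ\mb a$, and
\eqref{eq:matrix} follows.

(ii) List the lines in four groups: the lines of $\cP$; the lines with no end on
$\cP$; for each component off $\cP$, one line of $\cF$ that joins it to $\cP$; and all
other lines. The third group enlarges the component of $i$ from $\cP$ to $\cV$. By
Lemma~\ref{lem:scales}(ii), the share of $i$ in this subset of $\cF$ tends to
$d_i/\rho_i-d_i/d(\cV)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Every profile lies in $\Pi_n$ by Lemma~\ref{lem:sums}(i) and by \eqref{eq:distance},
applied to the lines with both ends at distance at least $r$.

For the converse we introduce coordinates on $\Pi_n$. Put
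$\kappa_r=\frac1{r+1}-\frac1n$ and $P_r=\sum_{j\ge r}p_j$, so that
$P_{n-1}=\kappa_{n-1}=0$. For $r=1,\dots,n-2$ let
\[
 \eta_r=\frac{p_r}{\kappa_r-P_{r+1}},\qquad\text{so that}\qquad
 1-\eta_r=\frac{\kappa_r-P_r}{\kappa_r-P_{r+1}} .
\]
On $\Pi_n$ the denominator is at least $\kappa_r-\kappa_{r+1}\ge n^{-2}$. The vector
$\eta$ determines $p_{n-2},\dots,p_1,p_0$ in turn, and it lies in $(0,1)^{n-2}$ for
points of the relative interior. So it suffices to realize every
$\eta^*\in(0,1)^{n-2}$.

Take the path with nodes $0,\dots,n-1$, unit damping, and weight $w_r$ between $r$
and $r+1$. Fix $w_0=1$ and parametrize the other weights by
$\tau_r=w_r\sum_{j<r}w_j^{-1}\in(0,\infty)$. We claim that the profile of node $0$
satisfies
\begin{equation}\label{eq:faces}
 \kappa_r-P_r\le\sqrt{\tau_r},\qquad p_r\le1/\tau_r\qquad(r=1,\dots,n-2).
\end{equation}

For the first inequality apply Lemma~\ref{lem:scales}(i) to the lines $r,\dots,n-2$.
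An admissible $\mb z$ has mean zero on $\{0,\dots,r\}$ and vanishes elsewhere. Hence
\[
 \mb z^\top\mb L_\cF\mb z=w_rz_r^2\le w_r\Big(\sum_{j<r}|z_j-z_{j+1}|\Big)^2
 \le\tau_r\sum_{j<r}w_j(z_j-z_{j+1})^2,
\]
as the lemma requires.

For the second inequality let $J_r=w_r(u^0_r-u^0_{r+1})$ and $J_{n-1}=0$. For
$1\le r\le n-2$ we have $\dot J_r=w_r(J_{r-1}-2J_r+J_{r+1})$ and
$J_r(0)=J_r(\infty)=0$. Multiplying by $J_r$ and integrating gives
$2\|J_r\|_2\le\|J_{r-1}\|_2+\|J_{r+1}\|_2$ for the norms in $L^2(0,\infty)$. A convex
nonnegative sequence that ends with $0$ is nonincreasing. Thus
$w_rp_r=2\|J_r\|_2^2$ is nonincreasing in $r$, and
$\tau_rp_r\le\sum_{j<r}p_j\le1$.

By \eqref{eq:faces}, $1-\eta_r\le n^2\sqrt{\tau_r}$ and $\eta_r\le n^2/\tau_r$, whatever
the other parameters are. Consider the box $[\varepsilon,1/\varepsilon]^{n-2}$ with
small $\varepsilon$. The continuous function $\eta_r-\eta_r^*$ is positive on the face
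$\tau_r=\varepsilon$ and negative on the face $\tau_r=1/\varepsilon$. By the
Poincar\'e--Miranda theorem \cite{Kulpa}, these $n-2$ functions have a common zero in
the box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We linearize along the random trajectory, as is customary for gradient fields
\cite{NS}. Let $\mb L(t)$ be the Laplacian with the weights
$w_e(t)=K_e(t)f'(y_e(t))$, which are nonnegative and bounded. Let $\Phi(t,s)$ be the
transition matrix of $\mb D\dot{\mb u}=-\mb L(t)\mb u$, and put
$\mb u^{i,s}(t)=\Phi(t,s)\mb D^{-1}\uv_i$.

The noise in \eqref{eq:nonlinear} is additive, and the drift is continuously
differentiable in the state with bounded derivative. Hence the Malliavin derivative
of $\bdelta(t)$ with respect to $v_i$ at time $s\le t$ is $b_i\mb u^{i,s}(t)$
\cite[Section 2.2]{Nualart}. By the Clark--Ocone formula \cite[Section 1.3]{Nualart},
the variance of a functional is at most the expected squared $L^2$ norm of its
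Malliavin derivative. With the chain rule and $(\psi')^2\le f'$ this gives
\[
 \sum_{e\in\cF}K_e(t)\Var\psi(y_e(t))\le\sum_ib_i^2\,
 \mathbb E\int_0^t\mb u^{i,s}(t)^\top\mb L_\cF(t)\,\mb u^{i,s}(t)\,\dd s .
\]
Integrate over $t\in[0,T]$ and exchange the order of integration. For each $s$ and
each sample path, Lemma~\ref{lem:energy} on $[s,T]$ bounds the integral over $t$ by
$\frac12\big(1/\rho_i-1/d(\cV)\big)$. Integrating over $s\in[0,T]$ and dividing by $T$
completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a linearized network of first-order oscillators, the weighted variances of the
phase differences are local in two senses, for every choice of the weights. With
equal damping, the outside share of a subnetwork is at most
$k-1+\frac k4\ln\frac Nk$, and the share of a node in the lines at distance $r$ or
more is at most $\frac1{r+1}-\frac1n$. The first bound is optimal to within $k/100$
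when $k$ divides $N$, and the second is exactly optimal.

Two questions remain open. One is whether the limit of \eqref{eq:lower} is the exact
supremum for identical nodes. The other is under which overdamping condition the two
laws survive the addition of inertia, which in general they do not
(Example~\ref{ex:inertia}).

\end{document}
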